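# Optimal Convergence Rates of the Singular Value Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the worst-case convergence rate of the singular value thresholding algorithm in its standard range of step sizes. Lei and Zhou bounded the squared error after $T$ steps by $O(S_T^{-1})$, where $S_T$ is the sum of the step sizes. Under the same assumptions we prove the bound $O\big(S_T^{-1-1/(2^d-1)}\big)$, where $d$ is an explicit function of the matrix size, the rank of the solution and the number of measurements. The decay is exponential when $d=0$. For all values of these parameters with $d\ge1$, the rate is attained by the algorithm started from zero. Each of these rates also occurs in a matrix completion problem of size $80d\times 80d$ with a solution of rank three. We further extend the necessary and sufficient condition for convergence to the whole range of step sizes.

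**Keywords:** matrix completion, singular value thresholding, Bregman distance, error bound, lower bound

**AMS Subject Classifications:** 90C25, 65K05, 15A83

## 1 Introduction

Recovering a low-rank matrix from linear measurements is a basic task in signal processing and machine learning. A standard method for it is the singular value thresholding (SVT) algorithm of Cai, Candès and Shen [5]. Given a linear map $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$, data $b\in\mathbb R^m$, a threshold $\tau>0$ and step sizes $\delta_k>0$, it starts from $X^1=Y^1=0$ and computes

$$Y^{k+1}=Y^k+\delta_k\mathcal A^*\big(b-\mathcal A(X^k)\big),\qquad X^{k+1}=\mathcal D_\tau(Y^{k+1}).\tag{1}$$

The operator $\mathcal D_\tau$ keeps the singular vectors of a matrix and replaces each singular value $\sigma$ by $(\sigma-\tau)_+$. In matrix completion, $\mathcal A(X)$ lists the entries of $X$ in an index set $\Omega$.

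Let $b_0$ be the orthogonal projection of $b$ onto the range of $\mathcal A$. The target of (1) is the unique solution $X^\star$ of

$$\min_X\Big[\Psi(X):=\tau\|X\|_*+\tfrac12\|X\|_F^2\Big]\quad\text{subject to}\quad\mathcal A(X)=b_0.\tag{2}$$

Write $L=\|\mathcal A\|^2$ and $S_T=\sum_{k=1}^T\delta_k$. Convergence to $X^\star$ was proved in [5] for consistent systems when $0<\inf_k\delta_k\le\sup_k\delta_k<2/L$, and an inexact version was recently analyzed in [2]. Lei and Zhou [11] showed that $\|X^{T+1}-X^\star\|_F^2=O(1/S_T)$ whenever $\sup_k\delta_k<2/L$. For $b_0\ne0$ and $\sup_k\delta_k<1/(2L)$, they showed that convergence in the Bregman distance is equivalent to $\sum_k\delta_k=\infty$.

Several faster rates are known. For constant steps, a general result on gradient descent [10] sharpens $O(1/T)$ to $o(1/T)$. The vector analogue of (1) converges linearly [9], and so does SVT under a regularity condition on the Lagrange multipliers [14]. Acceleration is possible with momentum [8] or with steps longer than $2/L$ [1], which we do not consider.

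In this paper we find the exact worst-case exponent of (1) with no regularity condition. The exponent is larger than one in every dimension. It tends to one exponentially fast as the dimension grows, and this remains true for matrix completion with solutions of rank three.

Our upper bound follows a known route. We adapt Sturm's facial reduction argument [15] to the spectral norm ball, and convert the resulting error bound into a rate as in [4, 6]. The additional work is to count the reduction steps exactly.

The main new part is the lower bound. A sharp error bound does not by itself make a given trajectory slow, and SVT has a prescribed starting point. For the related method of alternating projections, tightness of the rate in [6] was shown for singularity degree two in [13], by explicit formulas for the iterates. We give an argument that works for every degree and for variable step sizes. We then transfer the examples to matrix completion by a construction inspired by lifts of graphs [3]. Large singularity degrees were found earlier in the different problem of positive semidefinite completion [16].

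## 2 Main Results

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or a linear map. Distances between matrices are measured in the Frobenius norm. For $Y\in\partial\Psi(X)$, the **Bregman distance** is

$$D_\Psi^Y(\bar X,X)=\Psi(\bar X)-\Psi(X)-\langle\bar X-X,Y\rangle,$$

and we put $D_k=D_\Psi^{Y^k}(X^\star,X^k)$.

If $b_0=0$, all iterates equal $X^\star=0$. We therefore assume $b_0\neq0$, so that $r=\operatorname{rank}X^\star\ge1$. Define

$$\nu(p_1,p_2)=\begin{cases}\min\{p_1,p_2\},&p_1\ne p_2,\\ (p_1-1)_+,&p_1=p_2,\end{cases}\qquad d_0=\min\{m-1,\ \nu(n_1-r,n_2-r)\},\tag{3}$$

and

$$\alpha_d=1+\frac1{2^d-1}\quad(d\ge1),\qquad\Gamma_T=\sum_{k=1}^T\delta_k(2-L\delta_k).$$

When $\sup_k\delta_k<2/L$ we have $\Gamma_T\asymp S_T$, which means that the ratio stays between two positive constants independent of $T$.

The first main result strengthens both parts of Theorem 1 in [11].

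**Theorem 1.** *Let $b_0\ne0$ and $0<\delta_k\le2/L$ for all $k$. The iterates of (1) have the following properties.*

*(a) Suppose $\sup_k\delta_k<2/L$. Then $D_k\to0$ if and only if $\sum_k\delta_k=\infty$ or $X^k=X^\star$ for some $k$. The second alternative cannot occur if $\delta_k<1/L$ for all $k$. The same statements hold with $\|X^k-X^\star\|_F$ in place of $D_k$.*

*(b) There are constants $C,c>0$, depending only on $\mathcal A$, $b$ and $\tau$, such that the following bounds hold for all $T$. If $d_0\ge1$, then*

$$\tfrac12\|X^{T+1}-X^\star\|_F^2\le D_{T+1}\le\frac C{(1+\Gamma_T)^{\alpha_{d_0}}},\qquad\|\mathcal A(X^{T+1})-b_0\|^2\le\frac C{(1+\Gamma_T)^{1+\alpha_{d_0}}}.$$

*If $d_0=0$, then $\frac12\|X^{T+1}-X^\star\|_F^2\le D_{T+1}\le Ce^{-c\Gamma_T}$.*

The residual estimate also improves the bound $O(1/S_T)$ in Theorem 2 of [11].

The second main result shows that these exponents are optimal. Fix $\varepsilon\in(0,1)$. We say that a problem has **exact exponent** $\alpha$ if every step size sequence with $\delta_k\le(2-\varepsilon)/L$ and $\sum_k\delta_k=\infty$ gives

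$$\|X^{T+1}-X^\star\|_F^2\asymp D_{T+1}\asymp S_T^{-\alpha},\qquad\|\mathcal A(X^{T+1})-b_0\|^2\asymp S_T^{-1-\alpha}.\tag{4}$$

**Theorem 2.** *Let $\tau>0$ and $\varepsilon\in(0,1)$.*

*(a) For all $n_1,n_2,m$ and $1\le r\le\min\{n_1,n_2\}$ with $d_0\ge1$, there is a problem with these parameters that has exact exponent $\alpha_{d_0}$.*

*(b) For all $d\ge1$ and $n_1,n_2\ge80d$, there is an $n_1\times n_2$ matrix completion problem with $\operatorname{rank}X^\star=3$ that has exact exponent $\alpha_d$.*

For example, take a constant step below $2/L$. Convergence is then always linear for $2\times2$ matrices. The worst squared error has order $T^{-2}$ for $3\times3$ matrices and $T^{-4/3}$ for $4\times4$ matrices. For $n\times n$ matrix completion with $n\ge80$, the worst-case exponent lies between $\alpha_{n-2}$ and $\alpha_{\lfloor n/80\rfloor}$, so it equals $1+2^{-\Theta(n)}$.

Theorem 1 is proved in Sections 3 and 4, and Theorem 2 in Sections 5 and 6. The constants $C,c>0$ may change from line to line.

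## 3 Necessity of Convergence

We use the description of SVT as gradient descent on the dual of (2). Let $\Psi^*$ be the Fenchel conjugate of $\Psi$, and normalize the dual objective as

$$G(\lambda)=\Psi^*(\mathcal A^*\lambda)-\langle\lambda,b_0\rangle+\Psi(X^\star).$$

The following facts come from [5] and Lemmas 4, 7 and 8 of [11]. The formulas for the values of $\Psi^*$ and $G$ are instances of the identity $\Psi^*(Y)=\langle X,Y\rangle-\Psi(X)$ for $Y\in\partial\Psi(X)$.

**Lemma 3.** *(a) We have $\Psi^*(Y)=\frac12\|\mathcal D_\tau(Y)\|_F^2$, and $\nabla\Psi^*=\mathcal D_\tau$ is $1$-Lipschitz. Moreover, $X=\mathcal D_\tau(Y)$ if and only if $Y\in\partial\Psi(X)$.*

*(b) The function $G$ is convex with $L$-Lipschitz gradient. If $Y=\mathcal A^*\lambda$ and $X=\mathcal D_\tau(Y)$, then*

$$\nabla G(\lambda)=\mathcal A(X)-b_0,\qquad G(\lambda)=D_\Psi^Y(X^\star,X)\ge\tfrac12\|X-X^\star\|_F^2.$$

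*There exist vectors $\lambda$ with $\mathcal A^*\lambda\in\partial\Psi(X^\star)$, and $G$ vanishes at each of them.*

*(c) If $\lambda^1=0$ and $\lambda^{k+1}=\lambda^k-\delta_k\nabla G(\lambda^k)$, then $Y^k=\mathcal A^*\lambda^k$ for all $k$.*

We also need standard estimates for gradient descent (compare [4]). They are proved in the appendix.

**Lemma 4.** *Let $f$ be convex with $L$-Lipschitz gradient and minimum value $0$. Let $\lambda^{k+1}=\lambda^k-\delta_kg_k$, where $g_k=\nabla f(\lambda^k)$ and $0<\delta_k\le2/L$. Put $f_k=f(\lambda^k)$.*

*(a) We have $f_{k+1}\le f_k-\frac12\delta_k(2-L\delta_k)\|g_k\|^2$. The sequences $\|g_k\|$ and $\|\lambda^k-\lambda^\star\|$ are nonincreasing for every minimizer $\lambda^\star$.*

*(b) Suppose $\operatorname{dist}(\lambda^k,\arg\min f)\le Kf_k^{1/q}$ for all $k$. If $q=2$, then $f_{T+1}\le f_1e^{-c\Gamma_T}$. If $q>2$ and $\alpha=q/(q-2)$, then*

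$$f_{T+1}\le C(1+\Gamma_T)^{-\alpha},\qquad cf_{T+1}^{1+1/\alpha}\le\|g_{T+1}\|^2\le C(1+\Gamma_T)^{-1-\alpha}.$$

*The constants depend only on $K$, $q$, $L$ and $f_1$.*

The necessity proof in [11] bounds the Bregman distance from below. Bounding the residual instead allows longer steps.

**Proposition 5.** *Let $b_0\ne0$. If $\sum_k\delta_k<\infty$ and $X^k\ne X^\star$ for all $k$, then $\inf_k\|X^k-X^\star\|_F>0$. If $\delta_k<1/L$ for all $k$, then $X^k\ne X^\star$ for all $k$.*

*Proof.* Let $g_k=\nabla G(\lambda^k)=\mathcal A(X^k-X^\star)$. By Lemma 3(b), $g_k=0$ if and only if $X^k=X^\star$. The Lipschitz property gives

$$\|g_{k+1}\|\ge(1-L\delta_k)\|g_k\|.$$

Since $g_1=-b_0\neq0$, the second statement follows. If $\sum_k\delta_k<\infty$, choose $k_0$ with $L\delta_k\le1/2$ for $k\ge k_0$. Then $\|g_k\|\ge\|g_{k_0}\|\prod_{j\ge k_0}(1-L\delta_j)>0$ for $k\ge k_0$, which proves the first statement. □

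The scalar problem with $\mathcal A=1$ and $b=1$ explains the step size conditions in Theorem 1. Here $Y^k\ge0$ by Lemma 4(a), so $E_k=Y^k-\tau-1$ satisfies

$$E_{k+1}=E_k-\delta_k\max\{E_k,-1\}.$$

If $\tau=\delta_1=\delta_2=1$, then $X^3=X^\star$. Thus finite termination can occur as soon as steps equal to $1/L$ are allowed.

Next suppose that $\delta_k\le2$ and that $\Gamma_T$ is bounded. Then $\prod_{k\ge k_0}(1-\delta_k)^2>0$ for some $k_0$, so convergence forces $E_k=0$ for some $k\ge k_0$. The update maps for $k\geq k_0$ are at most two-to-one, so only countably many values of $E_{k_0}$ lead to zero. But $E_{k_0}=S_{k_0-1}-\tau-1$ for all large $\tau$, and hence convergence fails for some $\tau$. The condition $\Gamma_T\to\infty$, familiar from fixed point iterations [7], is therefore necessary for convergence on all problems. Theorem 1(b) shows that it is sufficient.

## 4 Sufficiency of Convergence

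This section verifies the hypothesis of Lemma 4(b) for $G$. Let $\bar X\neq0$ have rank $r$ and compact singular value decomposition $U\Sigma V^\top=\sum_{j\le r}\sigma_ju_jv_j^\top$, with $\sigma_1\ge\dots\ge\sigma_r>0$. Complete $U$ and $V$ to orthogonal matrices by $U_\perp$ and $V_\perp$. Then (see [5])

$$\partial\Psi(\bar X)=\big\{\bar X+\tau(UV^\top+U_\perp WV_\perp^\top):\ \|W\|\le1\big\}.\tag{5}$$

We first bound the distance to this set. Estimates of this kind also underlie [14].

**Lemma 6.** *Let $X=\mathcal D_\tau(Y)$, $D=D_\Psi^Y(\bar X,X)$ and $C_0=2+4\tau/\sigma_r$. Then*

$$\operatorname{dist}\big(Y,\partial\Psi(\bar X)\big)^2\le C_0D,\qquad\tfrac12\|X-\bar X\|_F^2\le D\le C_0\|X-\bar X\|_F^2.$$

*Proof.* Write $Y=X+\tau Q$, where $\|Q\|\le1$ and $\langle Q,X\rangle=\|X\|_*$. Then $D=D'+D''$ with

$$D'=\tfrac12\|X-\bar X\|_F^2,\qquad D''=\tau\sum_{j\le r}\sigma_j(1-u_j^\top Qv_j)\ge0.$$

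Both $\|Qv_j-u_j\|^2$ and $\|Q^\top u_j-v_j\|^2$ are at most $2(1-u_j^\top Qv_j)$. Hence $\bar Q=UV^\top+U_\perp U_\perp^\top QV_\perp V_\perp^\top$ satisfies

$$\|Q-\bar Q\|_F^2\le\|QV-U\|_F^2+\|Q^\top U-V\|_F^2\le\frac{4D''}{\tau\sigma_r}.$$

The matrix $\bar Y=\bar X+\tau\bar Q$ lies in $\partial\Psi(\bar X)$, and

$$\|Y-\bar Y\|_F\le\sqrt{2D'}+2\sqrt{\tau D''/\sigma_r}\le\sqrt{C_0D}.$$

Finally,

$$D\le D+D_\Psi^{\bar Y}(X,\bar X)=\langle Y-\bar Y,X-\bar X\rangle\le\sqrt{C_0D}\,\|X-\bar X\|_F,$$

which gives the last inequality. □

The next lemma is Sturm's argument [15] for the ball $\mathbb B=\{W\in\mathbb R^{p_1\times p_2}:\|W\|\le1\}$. It uses the following fact from linear algebra. If two affine subspaces $\mathcal L$ and $\mathcal H$ intersect, then

$$\operatorname{dist}(W,\mathcal L\cap\mathcal H)\le C\operatorname{dist}(W,\mathcal H)\qquad\text{for all }W\in\mathcal L.\tag{6}$$

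**Lemma 7.** *Let $\mathcal L$ be an affine subspace that meets $\mathbb B$, and let $d=\min\{\dim\mathcal L,\nu(p_1,p_2)\}$. For each $\eta_0>0$ there is a constant $C$ such that*

$$\operatorname{dist}(W,\mathcal L\cap\mathbb B)\le C\eta^{2^{-d}}\quad\text{whenever }W\in\mathcal L,\ \|W\|\le1+\eta,\ 0\le\eta\le\eta_0.$$

*Proof.* We use induction on $\min\{p_1,p_2\}$. Since $\eta$ is bounded, an estimate with a larger exponent is always sufficient. The claim is trivial if $\min\{p_1,p_2\}=0$. It is also clear if $p_1=p_2=1$, because $\mathcal L$ is then a point or the real line. We exclude these cases.

Suppose $\mathcal L$ contains a matrix $W_0$ with $\|W_0\|=1-\kappa<1$. Then $(\kappa W+\eta W_0)/(\kappa+\eta)$ belongs to $\mathcal L\cap\mathbb B$ and is within $C\eta$ of $W$.

Otherwise $\mathcal L$ can be separated from the interior of $\mathbb B$. A linear functional that is bounded below on $\mathcal L$ is constant there. So there is $Z\ne0$ with $\langle Z,W\rangle=\|Z\|_*$ for all $W\in\mathcal L$. After orthogonal changes of bases, $Z$ is diagonal with entries $z_i\ge0$ and $z_1>0$. Then

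$$\sum_iz_i(1+\eta-W_{ii})=\eta\|Z\|_*,$$

and every term is nonnegative. It follows that $|W_{11}-1|\le C\eta$. The first row and the first column of $W$ have norm at most $1+\eta$, so their other entries are at most $C\sqrt\eta$ in absolute value.

Let $\mathcal H$ be the affine space of block diagonal matrices $1\oplus W'$. We have shown that $\operatorname{dist}(W,\mathcal H)\le C\sqrt\eta$. In particular $\mathcal L\cap\mathbb B\subset\mathcal H$. We identify $\mathcal L\cap\mathcal H$ with an affine space of $(p_1-1)\times(p_2-1)$ matrices, and note that $\nu(p_1-1,p_2-1)=\nu(p_1,p_2)-1$.

If $\mathcal L\subset\mathcal H$, the induction hypothesis applies directly. If not, then $\dim(\mathcal L\cap\mathcal H)\le\dim\mathcal L-1$. By (6), $W$ is within $C\sqrt\eta$ of a matrix in $\mathcal L\cap\mathcal H$, whose norm is thus at most $1+C\sqrt\eta$. By induction, that matrix is within $C(\sqrt\eta)^{2^{-(d-1)}}=C\eta^{2^{-d}}$ of $\mathcal L\cap\mathbb B$. □

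**Proposition 8.** *Let $b_0\ne0$ and $q=2^{d_0+1}$. There is a constant $K$ such that*

$$\operatorname{dist}(\lambda,\arg\min G)\le KG(\lambda)^{1/q}\qquad\text{whenever }G(\lambda)\le G(0).$$

*Proof.* Let $\mathcal R$ be the range of $\mathcal A^*$. Let $\mathcal E$ be the affine space obtained from (5), with $\bar X=X^\star$, by dropping the constraint on $W$. By Lemma 3(b), $\mathcal R$ meets $\partial\Psi(X^\star)$. Since $0\notin\mathcal E$, the affine space $\mathcal R\cap\mathcal E$ is a proper subset of $\mathcal R$ and has dimension at most $m-1$.

Put $Y=\mathcal A^*\lambda$ and $\eta=\sqrt{G(\lambda)}$. By Lemma 6, $Y$ is within $C\eta$ of $\partial\Psi(X^\star)$. By (6), it is then within $C\eta$ of a point of $\mathcal R\cap\mathcal E$, and the parameter $W$ of that point satisfies $\|W\|\le1+C\eta$. Lemma 7 with $p_i=n_i-r$ gives

$$\operatorname{dist}\big(Y,\mathcal R\cap\partial\Psi(X^\star)\big)\le C\eta^{2^{-d_0}}=CG(\lambda)^{1/q}.$$

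Every preimage of $\mathcal R\cap\partial\Psi(X^\star)$ under $\mathcal A^*$ minimizes $G$. Applying the pseudoinverse of $\mathcal A^*$ completes the proof. □

*Proof of Theorem 1.* By Lemma 4(a), $G(\lambda^k)\le G(0)$ for all $k$. Part (b) follows from Proposition 8, Lemma 4(b) and Lemma 3, since $q/(q-2)=\alpha_{d_0}$ when $d_0\geq1$.

In part (a), the two notions of convergence agree by Lemma 6. If $\sum_k\delta_k=\infty$, then $\Gamma_T\to\infty$ and part (b) applies. If $X^k=X^\star$, the iteration is stationary from step $k$ on. The remaining claims are Proposition 5. □

**Remark.** For fixed $\mathcal A$ and $\tau$, a standard argument gives the exponential bound for almost every $b$. Let $v(b_0)$ be the optimal value of (2), a convex function on the range of $\mathcal A$. By Alexandrov's theorem, for almost every $b_0$ we have $v(b_0+h)\le v(b_0)+\langle\bar\lambda,h\rangle+C\|h\|^2$ for small $h$, where $\bar\lambda=\nabla v(b_0)$ minimizes $G$. Hence $G(\lambda)\ge\langle\lambda-\bar\lambda,h\rangle-C\|h\|^2$. Taking $h=c(\lambda^k-\bar\lambda)$ verifies the hypothesis of Lemma 4(b) with $q=2$. The data in Theorem 2 must therefore be specially chosen.

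## 5 Sharpness of Convergence Rates

Our examples have a dual objective with a long, flat and curved valley. We first show that gradient descent stays slow once a single iterate is aligned with such a valley. We write $\xi=(\xi',a)$, where $a$ is the last coordinate of $\xi$.

**Lemma 9.** *Let $q\ge4$, $K\ge1$ and $\varepsilon\in(0,1)$. There is $s_0\in(0,1/K]$, depending only on these numbers, with the following property. Let $f\ge0$ be convex with $L$-Lipschitz gradient and $f(0)=0$. Assume that*

*(i) $|a|\le Kf(\xi)^{1/q}$ and $\|\xi'\|\le Kf(\xi)^{2/q}$ whenever $\|\xi\|\le1$;*

*(ii) for each $t\in(0,1/K]$ there is $\zeta=(\zeta',t)$ with $\|\zeta'\|\le Kt^2$ and $f(\zeta)\le Kt^q$.*

*Let $\xi_k=(\xi_k',a_k)$ be produced by gradient descent with $\delta_k\le\min\{1,(2-\varepsilon)/L\}$ and $\sum_k\delta_k=\infty$. If some index $k$ satisfies*

$$\|\xi_k\|\le s_0,\qquad a_k>0,\qquad\|\xi_k'\|^2+f(\xi_k)\le a_k^3,\tag{7}$$

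*then $f(\xi_{T+1})\ge cS_T^{-q/(q-2)}$ for some $c>0$ and all $T$.*

*Proof.* Write $f_i=f(\xi_i)$ and $g_i=\nabla f(\xi_i)$. Let $k$ satisfy (7), put $a=a_k$, and take $\zeta$ from (ii) with $t=a$. Convexity gives

$$\|\xi_{i+1}-\zeta\|^2\le\|\xi_i-\zeta\|^2+2\delta_i\big(f(\zeta)-f_i\big)+\delta_i^2\|g_i\|^2.$$

By Lemma 4(a) and $\delta_i\le1$, the last term is at most $\frac2\varepsilon(f_i-f_{i+1})$. For $l\ge k$ put $\Theta_l=\sum_{i=k}^{l-1}\delta_i$. Summing, and using that $f_i$ is nonincreasing, we obtain

$$\|\xi_l-\zeta\|^2+2\Theta_lf_l\le\|\xi_k-\zeta\|^2+\tfrac2\varepsilon f_k+2K\Theta_la^q.\tag{8}$$

By (7) and (ii), the first two terms on the right add up to at most $(2+2/\varepsilon)a^3+2K^2a^4$. For small $s_0$ this is at most $a^2/8$, and also $\Theta:=a^{2-q}/(32K)\ge1$.

Let $k^+$ be the first index with $\Theta_{k^+}\ge\Theta$. Then $\Theta_{k^+}\le2\Theta$, so the right side of (8) is at most $a^2/4$ for $k\le l\le k^+$. Consequently

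$$a_l\ge a/2\quad(k\le l\le k^+),\qquad f_{k^+}\le4Ka^q.\tag{9}$$

Lemma 4(a) gives $\|\xi_{k^+}\|\le s_0$. By (i) and (9), for small $s_0$,

$$\|\xi'_{k^+}\|^2+f_{k^+}\le8K^3a^4\le(a/2)^3\le a_{k^+}^3.$$

Thus $k^+$ satisfies (7) again, and the construction can be repeated indefinitely.

Since $S_{k^+-1}\ge\Theta$, we have $a\ge(32KS_{k^+-1})^{-1/(q-2)}$. Applying (9) twice, we find for $k^+\le l\le(k^+)^+$ that

$$a_l\ge a/4\ge\tfrac14(32KS_{l-1})^{-1/(q-2)}.$$

The successive intervals of this form cover all large $l$. By (i), $f_l\ge(a_l/K)^q$, which proves the claim for large $T$. The finitely many earlier values of $f_l$ are positive by monotonicity, so the claim holds for all $T$ after decreasing $c$. □

The valley comes from a family of matrices modeled on Sturm's example [15]. Let $W^\star$ have $d$ singular values equal to $1$, with orthonormal left singular vectors $u_1,\dots,u_d$ and corresponding right singular vectors $v_1,\dots,v_d$. Let its other singular values be at most $1/2$. We call $(W^\star;B_1,\dots,B_d)$ a **chain** if, for some $\kappa>0$ and all $i,j,l\in\{1,\dots,d\}$,

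- (C1) $u_i^\top B_j=0$ and $B_jv_i=0$ unless $i\in\{j,j+1\}$;
- (C2) $u_i^\top B_jv_l$ equals $-\kappa$ if $i=l=j+1$, and equals $0$ otherwise;
- (C3) $u_j^\top B_j\ne0$.

**Lemma 10.** *Given a chain, put $W_x=W^\star+\sum_jx_jB_j$ for $x\in\mathbb R^d$.*

*(a) If $x$ and $\eta\ge0$ range over bounded sets and $\|W_x\|\le1+\eta$, then $|x_j|\le C\eta^{2^{-j}}$ for all $j$.*

*(b) For each $t\in(0,c]$ there is $x$ with $x_d=t$, $|x_j|\le Ct^2$ for $j<d$, and $\|W_x\|\le1+Ct^{2^d}$.*

*The constants depend on the chain only through the $u_j$, $v_j$ and $B_j$.*

*Proof.* By (C1),

$$u_j^\top W_x=v_j^\top+x_ju_j^\top B_j+x_{j-1}u_j^\top B_{j-1},$$

where the last term is absent for $j=1$. The first two terms are orthogonal by (C2). With (C3), this gives $x_1^2\le C\eta$ and $x_j^2\le C(\eta+|x_{j-1}|)$ for $j>1$. Part (a) follows by induction.

For part (b), let $u,v$ be unit vectors. Put $y_i=(u_i^\top u+v_i^\top v)/2$ for $i\le d$, and $y_{d+1}=0$. Write

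$$u=\sum_{i\le d}y_iu_i+u',\qquad v=\sum_{i\le d}y_iv_i+v',\qquad\omega^2=\|u'\|^2+\|v'\|^2.$$

Consider $\frac12\|u\|^2+\frac12\|v\|^2-u^\top W^\star v$. The $i$-th singular pair contributes $\frac12(u_i^\top u-v_i^\top v)^2$ to it, which is also the contribution of that pair to $\omega^2$. On the orthogonal complements, $W^\star$ has norm at most $1/2$. Therefore

$$u^\top W^\star v\le1-\omega^2/4.\tag{10}$$

By (C1), (C2) and Young's inequality, there is a constant $C_1$ with

$$u^\top B_jv\le-\kappa y_{j+1}^2+C(|y_j|+|y_{j+1}|)\omega+C\omega^2\le-\tfrac\kappa2y_{j+1}^2+C_1|y_j|\omega+C_1\omega^2.$$

Define $x_d=t$ and $x_{j-1}=(4dC_1^2/\kappa)x_j^2$ for $j=d,\dots,1$, where $x_0$ is an auxiliary number. Then

$$C_1x_j|y_j|\omega\le\frac{\omega^2}{8d}+\frac\kappa2x_{j-1}y_j^2.$$

The terms containing $y_j^2$ telescope, so

$$\sum_{j=1}^dx_ju^\top B_jv\le\frac\kappa2x_0y_1^2+\Big(\frac18+C_1\sum_{j=1}^dx_j\Big)\omega^2.$$

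For small $t$ the bracket is at most $1/4$. Adding (10) and using $|y_1|\le1$ gives $\|W_x\|\le1+\kappa x_0/2\le1+Ct^{2^d}$. □

It remains to make the trajectory from zero satisfy (7). Take $\tau=1$. A **model** is a family of linear maps $\mathcal B$ and points $\lambda^\star$, indexed by $s\in(0,1/10]$ and of fixed dimensions, of the form

$$\mathcal B^*(z,x)=R(z)\oplus W(z,x)\oplus J(z,x),\qquad\lambda^\star=(z^\star,x^\star),\qquad x^\star=-se_d\in\mathbb R^d.$$

Here $\oplus$ denotes a block diagonal sum of possibly rectangular blocks, $e_d$ is the last coordinate vector, and the block $J$ may be absent. We require:

- (M1) $\|R(z)\|_F=\|z\|$ for all $z$, and $R(z^\star)R(z^\star)^\top=\theta^2I_r$ with $\theta\ge1.05$. Both $\theta$ and $\|\mathcal B\|$ are bounded uniformly in $s$.
- (M2) $W(z^\star,x)=W^\star+\sum_j(x_j-x_j^\star)B_j$ for a chain whose $u_j,v_j,B_j$ do not depend on $s$.
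- (M3) $\|J(z^\star,0)\|\le2/3$ and $\|J(z^\star,x^\star)\|\le2/3$.

Put

$$X^\star=\mathcal D_1(\mathcal B^*\lambda^\star)=X_0\oplus0\oplus0,\qquad X_0=(1-1/\theta)R(z^\star),\qquad b=\mathcal B(X^\star).$$

Then $\mathcal B^*\lambda^\star\in\partial\Psi(X^\star)$. So $X^\star$ solves (2) for the data $(\mathcal B,b)$, and it has rank $r$.

**Proposition 11.** *Given a model and $\varepsilon\in(0,1)$, there is a value of $s$ for which SVT applied to $(\mathcal B,b)$ satisfies (4) with $\alpha=\alpha_d$, for all step sizes with $\delta_k\le\min\{1,(2-\varepsilon)/\|\mathcal B\|^2\}$ and $\sum_k\delta_k=\infty$.*

*Proof.* Until $s$ is fixed, all constants are independent of $s$ and of the step sizes. Let $q=2^{d+1}$ and $f(\xi)=G(\lambda^\star+\xi)$, so that the last coordinate of $\xi$ is $a=x_d-x_d^\star$. Since $\mathcal D_1$ acts block by block, Lemma 3 gives

$$G(z,x)=g(z)+\tfrac12\|\mathcal D_1(W(z,x))\|_F^2+\tfrac12\|\mathcal D_1(J(z,x))\|_F^2,\tag{11}$$

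where $g(z)=\Psi^*(R(z))-\langle R(z),X_0\rangle+\Psi(X_0)$ is the Bregman distance for the first block. The matrix $X_0$ has full row rank, so $\partial\Psi(X_0)=\{R(z^\star)\}$ by (5). Lemma 6 and the Lipschitz property of $\nabla\Psi^*$ yield

$$c\|z-z^\star\|^2\le g(z)\le\tfrac12\|z-z^\star\|^2.\tag{12}$$

We first check the assumptions of Lemma 9. Let $\|\xi\|\le\|\lambda^\star\|$. This ball has uniformly bounded radius and contains the unit ball. By Lemma 4(a), it also contains every iterate $\xi_k=\lambda^k-\lambda^\star$. From (11) and (12) we get $\|z-z^\star\|\le C\sqrt{f(\xi)}$ and

$$\|W(z^\star,x)\|\le\|W(z,x)\|+C\|z-z^\star\|\le1+C\sqrt{f(\xi)}.$$

Lemma 10(a) gives $|x_j-x_j^\star|\le Cf(\xi)^{2^{-j-1}}$. Thus (i) holds on the whole ball. For (ii), take $z=z^\star$ and choose $x-x^\star$ by Lemma 10(b). For small $t$ we have $\|J(z^\star,x)\|\le1$ by (M3), so (11) is at most $Ct^q$. Hence (i) and (ii) hold with a constant $K$ independent of $s$.

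Next we find an iterate that satisfies (7). Lemma 10(b) with $t=s$ shows that, for small $s$,

$$\|W(z^\star,0)\|=\|W^\star+sB_d\|\le1+C_2s^2$$

with a constant $C_2>0$. Put $\bar\rho=1/(1+C_2s^2)$. Suppose $\lambda^k=(\rho_kz^\star,0)$ with $0\le\rho_k\le\bar\rho$, as is the case for $k=1$. The blocks $W$ and $J$ are then thresholded to zero, so $X^k=(\rho_k-1/\theta)_+R(z^\star)\oplus0\oplus0$. Since $R$ is an isometry, $\mathcal B(R(z^\star)\oplus0\oplus0)=(z^\star,0)$. It follows that

$$\lambda^{k+1}=(\rho_{k+1}z^\star,0),\qquad\rho_{k+1}=\rho_k+\delta_k\big(1-\max\{\rho_k,1/\theta\}\big).$$

We have $\rho_{k+1}\le1$ because $\delta_k\le1$. The increment is at least $\delta_k(1-\max\{\bar\rho,1/\theta\})$, and $\sum_k\delta_k=\infty$. So some iterate has the form $(\rho_kz^\star,0)$ with $\bar\rho<\rho_k\le1$. At this iterate, (11), (12) and (M3) give

$$a_k=s,\qquad\|\xi_k'\|\le Cs^2,\qquad f(\xi_k)\le Cs^4.$$

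We now fix $s$ so small that these bounds imply (7).

Lemma 9 gives $D_{T+1}\ge cS_T^{-\alpha_d}$. By (i), $\|\xi_k\|\le Cf(\xi_k)^{1/q}$ for all $k$. Lemma 4(b) then gives the matching upper bound and both bounds on the residual. Lemma 6 transfers the bounds on $D_{T+1}$ to the Frobenius norm. □

*Proof of Theorem 2(a).* Multiplying $b$ and $\tau$ by a common factor multiplies all iterates by that factor, so we may take $\tau=1$. By transposition we may assume $n_1\le n_2$. With $d=d_0$, definition (3) gives $n_1\ge r+d$, $n_2\ge r+d+1$ and $m\ge d+1$. It suffices to treat the case of equality, since $\mathcal B^*$ can be padded with zero rows, zero columns and unused coordinates.

In $\mathbb R^{d\times(d+1)}$, let $W^\star=[\,I_d\ \ 0\,]$ and

$$B_j=2\big(e_je_{d+1}^\top-e_{j+1}e_{j+1}^\top\big)\quad(j<d),\qquad B_d=2e_de_{d+1}^\top.$$

This is a chain with $u_j=e_j$, $v_j=e_j$ and $\kappa=2$. For $z\in\mathbb R$, set

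$$z^\star=2\sqrt r,\qquad R(z)=\frac z{\sqrt r}I_r,\qquad W(z,x)=\frac z{z^\star}(W^\star+sB_d)+\sum_{j=1}^dx_jB_j.$$

This is a model with $\theta=2$, with $d+1$ measurements and with no block $J$. Since $\|\mathcal B\|^2\ge\|B_d\|_F^2=4$, the condition $\delta_k\le(2-\varepsilon)/\|\mathcal B\|^2$ implies $\delta_k\le1$. Proposition 11 completes the proof. □

## 6 Sharpness for Matrix Completion

In a model, one dual variable controls entries in several places. In matrix completion, each dual variable controls a single entry. The next lemma shows that entry sampling can nevertheless tie entries together in pairs, after a Walsh transform.

Let $\mathcal I$ and $\mathcal J$ be finite sets of row labels and column labels. Consider block diagonal matrices $Y=Y_1\oplus\dots\oplus Y_N$, where the rows and columns of $Y_\mu$ are labeled by subsets $\mathcal I_\mu\subset\mathcal I$ and $\mathcal J_\mu\subset\mathcal J$. Different blocks may use the same labels. We say that a *position* $(i,j)$ belongs to block $\mu$ if $(i,j)\in\mathcal I_\mu\times\mathcal J_\mu$. We write $\mathcal P_\Omega$ for the map that sets all entries outside $\Omega$ to zero.

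**Lemma 12.** *Suppose each column label is used by at most three blocks. Let $\Omega_0$ be a set of positions, each of which belongs to exactly two blocks. Let $\Pi$ replace the two entries at each position of $\Omega_0$ by their average, and all other entries by zero. Then there are matrices $P$ and $Q$ with orthonormal columns, having at most $2N|\mathcal I|$ and $4|\mathcal J|$ rows respectively, and an index set $\Omega$ such that*

$$\mathcal P_\Omega(PYQ^\top)=P\,\Pi(Y)\,Q^\top\qquad\text{for all block diagonal }Y.\tag{13}$$

*Proof.* Choose $\ell$ with $N\le2^\ell<2N$, and distinct vectors $\psi_1,\dots,\psi_N\in\mathbb F_2^\ell$. For $j\in\mathcal J$, consider the functionals $h\mapsto(\psi_\mu+\psi_{\mu'})\cdot h$, where $\mu\ne\mu'$ both use the label $j$. They span a space of dimension at most two. Let $H_j$ be a subspace complementary to their common kernel. Then $|H_j|\le4$, and none of these functionals vanishes identically on $H_j$.

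Index the rows of $P$ by pairs $(i,g)$ with $i\in\mathcal I$ and $g\in\mathbb F_2^\ell$. The column of $P$ corresponding to row $i$ of block $\mu$ has the entry $2^{-\ell/2}(-1)^{\psi_\mu\cdot g}$ in row $(i,g)$, and zeros in rows with other labels. Similarly, index the rows of $Q$ by pairs $(j,h)$ with $j\in\mathcal J$ and $h\in H_j$. The column of $Q$ corresponding to column $j$ of block $\mu$ has the entry $|H_j|^{-1/2}(-1)^{\psi_\mu\cdot h}$ in row $(j,h)$, and zeros in rows with other labels.

Distinct characters of a finite abelian group are orthogonal, so $P$ and $Q$ have orthonormal columns. Moreover,

$$(PYQ^\top)_{(i,g),(j,h)}=\big(2^\ell|H_j|\big)^{-1/2}\sum_\mu(Y_\mu)_{ij}(-1)^{\psi_\mu\cdot(g+h)},\tag{14}$$

where the sum runs over the blocks to which $(i,j)$ belongs.

Put this entry in $\Omega$ if $(i,j)\in\Omega_0$ and the two signs in (14) agree. In that case, averaging the two coefficients does not change the sum. If $(i,j)\in\Omega_0$ and the signs differ, averaging makes the sum zero. If $(i,j)\notin\Omega_0$, both sides of (13) vanish at this entry. This proves (13). □

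*Proof of Theorem 2(b).* Again take $\tau=1$. Let $w=(\sqrt5-1)/2$, so that $w^2+w=1$. The row labels are the three residues modulo $3$. We build a model from blocks of three kinds.

*The blocks of $W$.* Introduce column labels $\mathsf p_1,\dots,\mathsf p_d$ and $\mathsf c_0,\dots,\mathsf c_d$. For $j=1,\dots,d$, let $W_j$ be a $2\times3$ block with row labels $(j,j-1)$ and column labels $(\mathsf p_j,\mathsf c_{j-1},\mathsf c_j)$. At $z=z^\star$ it is to equal

$$W_j(z^\star,x)=\begin{pmatrix}w&w&-x_j\\ w&-x_{j-1}&t_j\end{pmatrix},\qquad x_0=0,\quad t_j=0\ \ (j<d),\quad t_d=-s/w.\tag{15}$$

We call the positions of the $3d$ entries $w$ and of the entry $t_d$ *anchored*, and we call these numbers their *targets*. Each anchored position belongs to only one block $W_j$. Indeed, only consecutive blocks share a column label, and the only position shared by $W_j$ and $W_{j+1}$ is $(j,\mathsf c_j)$, which carries $-x_j$ in both.

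*The blocks of $J$.* Add further anchored positions, each with a new column label, until every row label has exactly $3d$ targets equal to $w$ and one target equal to $-s/w$. This takes $6d+2$ new positions. Give each of them its own $1\times1$ block. Add one more $1\times1$ block at the position $(d,\mathsf c_d)$.

*The blocks of $R$.* For each of the three row labels, take a block with one row, consisting of all anchored positions with that row label.

Let $\Omega_0$ consist of the anchored positions and the positions $(j,\mathsf c_j)$ for $1\le j\le d$. Each position in $\Omega_0$ belongs to exactly two blocks, and each column label is used by at most three blocks. There are $N=7d+6$ blocks and $8d+3$ column labels.

Let $z$ have one coordinate for each anchored position, and let $z^\star$ be the vector of targets. Define $\mathcal B^*(z,x)$ by writing each coordinate of $z$ into both entries at its position, writing $-x_j$ into both entries at $(j,\mathsf c_j)$, and writing zero elsewhere. Then (15) holds, $\|\mathcal B\|^2=2$ and $\Pi=\frac12\mathcal B^*\mathcal B$.

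We check that this is a model. Condition (M1) holds with $r=3$ and $\theta^2=3dw^2+s^2/w^2>1.14$. Condition (M3) holds because $\max\{w,s/w,s\}\le2/3$.

For (M2), put $u=(1,w)^\top/\sqrt{1+w^2}$ and $v=(1,w,0)^\top/\sqrt{1+w^2}$. At $x^\star=-se_d$, the first two columns of (15) form a symmetric matrix with eigenvalues $1$ and $-w^2$, and $u$ is an eigenvector for $1$. The third column is zero for $j<d$ and equals $(s,-s/w)^\top$ for $j=d$, so it is orthogonal to $u$. Thus $(u,v)$ is a singular pair of every block, with singular value $1$. The other singular value is at most

$$\big(w^4+s^2+s^2/w^2\big)^{1/2}<1/2.$$

Let $(u_j,v_j)$ be the copy of $(u,v)$ in block $W_j$. The matrix $B_j$ has the entry $-1$ in place $(1,3)$ of $W_j$ and, if $j<d$, in place $(2,2)$ of $W_{j+1}$. Hence (C1)–(C3) hold with $\kappa=w^2/(1+w^2)$.

Now fix $s$ by Proposition 11, and take $P$, $Q$ and $\Omega$ from Lemma 12. Let $\mathcal A$ sample the entries in $\Omega$, so that $\mathcal A^*\mathcal A=\mathcal P_\Omega$ and $L=1$. Take the data $\mathcal A(M)$, where $M=PX^\star Q^\top$ and $X^\star$ is the solution of the model. The matrix $M$ has rank three.

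We have $\mathcal D_1(PYQ^\top)=P\mathcal D_1(Y)Q^\top$ for all $Y$. By (13), the matrix $P(\mathcal B^*\lambda^\star)Q^\top$ is supported on $\Omega$, and $\mathcal D_1$ maps it to $M$. So $M$ solves (2) for this completion problem.

By (13) and induction on $k$, the iterates of (1) for the completion problem are the images under $Y\mapsto PYQ^\top$ of the iterates for the model with step sizes $\delta_k/2$. These step sizes satisfy

$$\delta_k/2\le(2-\varepsilon)/\|\mathcal B\|^2<1.$$

The map $Y\mapsto PYQ^\top$ preserves Frobenius norms and Bregman distances, and the squared residuals of the two problems differ by a factor of $2$. Proposition 11 therefore gives (4) with $\alpha=\alpha_d$.

The completion problem has at most $6(7d+6)\le80d$ rows and at most $4(8d+3)\le80d$ columns. Larger sizes are reached by adding unobserved zero rows and columns. □

## Appendix. Proof of Lemma 4

The first claim of part (a) is the descent inequality $f_{k+1}\le f_k-\delta_k\|g_k\|^2+\frac L2\delta_k^2\|g_k\|^2$. By Theorem 2.1.5 of [12],

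$$\|\nabla f(\lambda)-\nabla f(\tilde\lambda)\|^2\le L\langle\lambda-\tilde\lambda,\nabla f(\lambda)-\nabla f(\tilde\lambda)\rangle.$$

Hence the map $\lambda\mapsto\lambda-\delta_k\nabla f(\lambda)$ is nonexpansive. Applying it to $\lambda^k$ and $\lambda^\star$ gives $\|\lambda^{k+1}-\lambda^\star\|\le\|\lambda^k-\lambda^\star\|$. Applying it to $\lambda^k$ and $\lambda^{k+1}$ gives $\delta_k\|g_{k+1}\|\le\delta_k\|g_k\|$.

For part (b), put $\gamma_k=\delta_k(2-L\delta_k)\le1/L$ and $\beta=1-2/q$. Convexity gives $f_k\le\|g_k\|Kf_k^{1/q}$. Therefore

$$\|g_k\|^2\ge K^{-2}f_k^{1+\beta},\qquad f_{k+1}\le f_k-\frac{\gamma_k}{2K^2}f_k^{1+\beta}.$$

If $q=2$, then $\beta=0$ and the exponential bound follows.

Let $q>2$, so that $\beta=1/\alpha$. The first inequality above is the lower bound on the gradient. We may assume $f_{T+1}>0$. The convexity of $t\mapsto t^{-\beta}$ gives $f_{k+1}^{-\beta}\ge f_k^{-\beta}+\beta\gamma_k/(2K^2)$ for $k\le T$. Summing proves the bound on $f_{T+1}$.

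If $\Gamma_T<4/L$, the upper bound on the gradient follows from $\|g_{T+1}\|^2\le\|g_1\|^2\le2Lf_1$. Otherwise, let $j$ be the first index with $\Gamma_j\ge\Gamma_T/2$. Then $\Gamma_j\le3\Gamma_T/4$, and part (a) gives

$$\frac{\Gamma_T}8\|g_{T+1}\|^2\le\frac12\sum_{k=j+1}^T\gamma_k\|g_k\|^2\le f_{j+1}\le C(1+\Gamma_T)^{-\alpha}.$$

This proves the lemma. □
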